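# On how often an estimator is right before its last error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a strongly consistent sequence of estimators, and let $N_\varepsilon$ be the last time and $Q_\varepsilon$ the number of times it misses its target by more than $\varepsilon$. Both grow with the dimension of the problem. We show that their difference, the number of hits preceding the last miss, does not. For every Hadamard-differentiable functional, the limit $D$ of $\varepsilon^2(N_\varepsilon-Q_\varepsilon)$ satisfies $\mathbb ED\le2\sigma^2$ and $P(D>y)\le2e^{-y/(8\sigma^2)}$, where $\sigma^2$ is the largest asymptotic variance of a single coordinate. The mean bound and the exponential rate are sharp. The limiting expected proportion of misses up to time $N_\varepsilon$ is at least $\pi/2-1$, with equality exactly in dimension one. We also show that a fixed-width confidence set becomes valid simultaneously for all later sample sizes after $2\sigma^2/\varepsilon^2$ additional observations, in any norm and at any confidence level of at least one half. This constant is sharp as well.

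## 1. Introduction and summary

Let $P_n$ be the empirical measure of iid observations $X_1,\dots,X_n$ from $P$, and let $\mathcal C$ be a $P$-Donsker class of sets. The errors $e_n=\sup_{C\in\mathcal C}|P_n(C)-P(C)|$ tend to zero almost surely, so
$$
N_\varepsilon=\sup\{n:e_n>\varepsilon\}\qquad\text{and}\qquad Q_\varepsilon=\#\{n:e_n>\varepsilon\}
$$
are finite, with the convention $\sup\emptyset=0$. Both are of order $\varepsilon^{-2}$, with constants that increase with the richness of $\mathcal C$. Their difference
$$
D_\varepsilon=N_\varepsilon-Q_\varepsilon=\#\{n\le N_\varepsilon:e_n\le\varepsilon\}
$$
counts the *premature hits*, the sample sizes at which the required precision has been reached but will be lost again. How many can there be?

The question applies to any estimator sequence, with $e_n=\|\hat\theta_n-\theta\|$. In regular cases $\sqrt m(\hat\theta_{[mt]}-\theta)$ converges to $Z_t/t$, where $Z$ is a Brownian motion in a Banach space. Then $\varepsilon^2(N_\varepsilon,Q_\varepsilon,D_\varepsilon)$ has a weak limit $(N,Q,D)$. In terms of the Brownian motion $W_u=uZ_{1/u}$, put
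$$
S=\max_{u\le1}\|W_u\|,\qquad T=\|W_1\|.
$$
The variable $N$ is distributed as $S^2$, while $\mathbb EQ=\mathbb ET^2$. Counting premature hits is therefore tied to comparing the maximal norm of a Brownian motion with its terminal norm.

Last errors were studied by Bahadur (1967), Robbins, Siegmund and Wendel (1968), Kao (1978) and Stute (1983). Hjort and Fenstad (1992) found the limits of $\varepsilon^2N_\varepsilon$ and $\varepsilon^2Q_\varepsilon$ for vector parameters, and Grønneberg and Hjort (2011) extended them to Hadamard-differentiable functionals. More recently, Hjort (2026) has treated averages with infinite variance, and Fischer and Glynn (2026) the proportion of time that a shrinking confidence interval covers.

The general comparison of $S$ and $T$ available so far is Lévy's inequality,
$$
P(S>r)\le2P(T>r).\tag{1}
$$
See Proposition 1 of Grønneberg and Hjort (2011), and Kühn and Schilling (2023) for a survey of maximal inequalities. Integrating the minimum of 1 and the right-hand side gives $\mathbb ED\le\mathbb E|T^2-\operatorname{median}(T^2)|$. For Mahalanobis distance in $\mathbb R^d$, this bound is of order $\sqrt d$.

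We remove the dependence on dimension. Let $\sigma^2$ be the largest variance of a linear functional of $Z_1$ of norm one. We prove that
$$
\mathbb ED\le2\sigma^2,\qquad P(D>y)\le2e^{-y/(8\sigma^2)},\qquad \mathbb E\frac DN\le2-\frac\pi2.\tag{2}
$$
The first bound and the rate in the second are approached by Mahalanobis distance as $d\to\infty$. The third is attained exactly in dimension one. For the empirical measure we have $\sigma^2\le1/4$, so $\mathbb ED\le1/2$ and $P(D>y)\le2e^{-y/2}$ for every Donsker class of sets.

The mean bound comes from a stronger statement: conditionally on $S$, the gap $S^2-T^2$ is stochastically smaller than $\sigma^2\chi^2_2$. This also calibrates sequential confidence sets. If $\lambda_\alpha$ and $\kappa_\alpha$ are the upper $\alpha$ quantiles of $S^2$ and $T^2$, then
$$
\kappa_\alpha\le\lambda_\alpha\le\kappa_\alpha+2\sigma^2,\qquad 0<\alpha\le\tfrac12.\tag{3}
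$$
For a concrete example, take Mahalanobis distance with $d=1000$ and $\alpha=0.05$. A confidence ellipsoid of radius $\varepsilon$ needs $1074.7/\varepsilon^2$ observations. To make it cover at all later times, (1) asks for $14.9/\varepsilon^2$ more. By (3), $2/\varepsilon^2$ more are enough.

To our knowledge (2), (3) and the conditional bound are new, but several ideas in the proofs are borrowed. The tail bound adapts the forward and backward martingale decomposition of Lyons and Zheng (1988). The bound on $D/N$ combines the S-inequality of Latała and Oleszkiewicz (1999) with a shift argument of the kind used by Kuelbs and Li (1998). The last step towards (3) follows van Zwet's (1979) method for comparing means and medians.

Section 2 proves (2). Section 3 proves (3) and shows that the constants are sharp. Section 4 treats Euclidean loss, stochastic programming and relative efficiency.

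## 2. Limit theorems

Our assumptions are as follows.

1. (*Gaussian structure*) $Z$ is a centred Brownian motion in a separable Banach space $\mathbb B\ne\{0\}$, and the law of $Z_1$ has support $\mathbb B$. We write
$$\sigma^2=\sup\{\operatorname{Var}\xi(Z_1):\xi\in\mathbb B^*,\ \|\xi\|\le1\}.$$
2. (*Loss structure*) The function $\rho:\mathbb B\to[0,\infty)$ satisfies $\rho(cx)=c\rho(x)$ for $c\ge0$ and $|\rho(x)-\rho(y)|\le\|x-y\|$. The main case is $\rho=\|\cdot\|$.
3. (*Convergence*) The errors $e_n\ge0$ are random variables, and $(\sqrt m\,e_{[mt]})_{t\ge1}$ converges weakly in $l^\infty[1,\infty)$ to $Y_t=\rho(Z_t)/t$ as $m\to\infty$.

The support condition is no restriction, since the support of a centred Gaussian law is a closed subspace. It does not matter whether $m$ runs through the integers or the reals, since $Y$ is uniformly continuous in $\log t$ on $[1,\infty)$.

Lemma 1 of Grønneberg and Hjort (2011) supplies the main examples. If $\mathcal F$ is a bounded Donsker class and $\phi$ is Hadamard-differentiable at $P$ as a map from $l^\infty(\mathcal F)$ to $l^\infty(\mathcal E)$, then $\sqrt m\{\phi(P_{[mt]})-\phi(P)\}$ converges weakly in $l^\infty([1,\infty)\times\mathcal E)$ to $\dot\phi(\mathbb Z_t/t)$, where $\mathbb Z$ is a Kiefer–Müller process. Hence the assumptions hold for $e_n=\|\phi(P_n)-\phi(P)\|_{\mathcal E}$, when measurable, with
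$$
Z_t=\dot\phi\,\mathbb Z_t,\qquad \sigma^2=\sup_{e\in\mathcal E}\operatorname{Var}Z_1(e).
$$
One may add to $\phi(P_n)$ any remainder $R_n$ with $\sqrt m\sup_{n\ge m}\|R_n\|\to0$ in probability.

Let $W_u=uZ_{1/u}$. This process has the same law as $Z$, and $Y_t=\rho(W_{1/t})$. From now on $S=\max_{u\le1}\rho(W_u)$, $T=\rho(W_1)$, and
$$
N=\sup\{t:Y_t>1\},\qquad Q=\int_0^\infty I\{Y_t>1\}\,dt,\qquad D=N-Q.
$$
Note that $\tau=1/N=\inf\{u:\rho(W_u)>1\}$ is a stopping time for $W$.

**Lemma 1.** *Under assumptions 1–3, $\varepsilon^2(N_\varepsilon,Q_\varepsilon)\to(N,Q)$ in distribution as $\varepsilon\to0^+$. Moreover, $N$ is distributed as $S^2$, $\mathbb EQ=\mathbb ET^2$, and $D=\int_0^NI\{Y_t<1\}\,dt$ almost surely.*

*Proof.* By scaling, $Y_t$ is distributed as $T/\sqrt t$, and $\sup_{s>t}Y_s$ as $S/\sqrt t$. This gives the law of $N$ and the mean of $Q$. It also gives $\mathbb E\int I\{Y_t=1\}\,dt=\int P(T^2=t)\,dt=0$, and hence the formula for $D$.

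Let $N(b)$ and $Q(b)$ be defined with level $b$ in place of 1. They are monotone in $b$ and distributed as $N/b^2$ and $Q/b^2$, so they are almost surely continuous at $b=1$. For $c>0$, the maps
$$
y\mapsto c\vee\sup\{t\ge c:y_t>1\},\qquad y\mapsto\int_c^\infty I\{y_t>1\}\,dt
$$
are therefore almost surely continuous at $Y$ in the uniform norm on $[c,\infty)$.

Assumption 3 with $m=c/\varepsilon^2$ shows that $e_{[t/\varepsilon^2]}/\varepsilon$ converges weakly to $Y$ in that norm. Applied to this process, the two maps differ from $\varepsilon^2N_\varepsilon$ and $\varepsilon^2Q_\varepsilon$ by at most $c+\varepsilon^2$. Let $\varepsilon\to0$ and then $c\to0$. ∎

The next lemma reduces our first two theorems to finite-dimensional calculus.

**Lemma 2.** *There are standard Brownian motions $W^{(j)}$ in Euclidean spaces, and nonnegative positively homogeneous functions $\rho_j$, smooth away from the origin and with Lipschitz constant at most $(1+j^{-2})\sigma$, such that almost surely $\rho_j(W^{(j)}_u)\to\rho(W_u)$ uniformly on bounded intervals.*

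*Proof.* Let $(k_i)$ be an orthonormal basis of the Cameron–Martin space of $W_1$, continued by zeros if it is finite. Then $W_u=\sum_iB^i_uk_i$ for independent standard Brownian motions $B^i$, with almost sure uniform convergence on bounded intervals (Itô and Nisio, 1968). Also $\|\sum_{i\le j}x_ik_i\|\le\sigma|x|$, so $\tilde\rho_j(x)=\rho(\sum_{i\le j}x_ik_i)$ is $\sigma$-Lipschitz on $\mathbb R^j$.

Take $W^{(j)}=(B^1,\dots,B^j)$ and
$$
\rho_j(x)=\int\tilde\rho_j\big(x+j^{-2}|x|y\big)\,\omega_j(y)\,dy,
$$
where $\omega_j$ is a smooth probability density supported in the unit ball. This function has the stated homogeneity, smoothness and Lipschitz constant, and $|\rho_j(x)-\tilde\rho_j(x)|\le j^{-2}\sigma|x|$. The convergence follows because $\sum_jj^{-2}\,\mathbb E\max_{u\le u_0}|W^{(j)}_u|<\infty$ for every $u_0$. ∎

**Theorem 1.** *Under assumptions 1 and 2, for every $y>0$,*
$$
P\big(S^2-T^2\ge y\mid S\big)\le P\big(2S(S-T)\ge y\mid S\big)\le e^{-y/(2\sigma^2)}\qquad\text{a.s.}
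$$

*Proof.* The first inequality holds because $T\le S$. For the second, we first show that
$$
\mathbb E\Big[S\int_T^Sg(S,v)\,dv\Big]\le\sigma^2\,\mathbb E\,g(S,T)\tag{4}
$$
for every Borel function $g\ge0$ that vanishes outside $O=\{(s,v):0<v<s\}$.

Both sides of (4) integrate $g$ against Radon measures on $O$, so we may take $g$ smooth with compact support in $O$. Both sides are then expectations of bounded continuous functions of $(S,T)$. By Lemma 2, we may assume that $W$ is standard in $\mathbb R^j$ and that $\rho$ is smooth away from the origin, with $|\nabla\rho|\le\sigma$.

Define
$$
f(s,x)=\int_0^s\int_{\rho(x)}^\infty g(s',v)\,dv\,ds'.
$$
This function is smooth with bounded first and second derivatives. Indeed, it does not depend on $x$ near $x=0$, and the second derivatives of $\rho$ are $O(1/|x|)$. With $\nabla$ and $\Delta$ acting on $x$,
$$
f_s(s,x)=\int_{\rho(x)}^\infty g(s,v)\,dv,\qquad \nabla f_s(s,x)=-g(s,\rho(x))\,\nabla\rho(x).
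$$

The running maximum $S_u=\max_{v\le u}\rho(W_v)$ increases only when $\rho(W_u)=S_u$, and $f_s(S_u,W_u)=0$ at such times. Itô's formula thus gives
$$
\mathbb Ef(S_u,W_u)=\tfrac12\int_0^u\mathbb E\,\Delta f(S_v,W_v)\,dv.
$$
By scaling, the left side equals $\mathbb Ef(\sqrt u\,S,\sqrt u\,W_1)$. Differentiating at $u=1$ yields
$$
\mathbb E[Sf_s]+\mathbb E[W_1\cdot\nabla f]=\mathbb E\,\Delta f,\tag{5}
$$
with all functions evaluated at $(S,W_1)$.

Now write $W_u=uW_1+\beta_u$, where the bridge $\beta$ is independent of $W_1$. Then $S=S_\beta(W_1)$, where $S_\beta(x)=\max_{u\le1}\rho(ux+\beta_u)$ is $\sigma$-Lipschitz. Conditionally on $\beta$, apply Gaussian integration by parts to the bounded Lipschitz vector field $x\mapsto(\nabla f)(S_\beta(x),x)$. This gives
$$
\mathbb E[W_1\cdot\nabla f]=\mathbb E\,\Delta f+\mathbb E[\nabla f_s\cdot\nabla S_\beta(W_1)].
$$
On substituting in (5), the Laplacians cancel, and we are left with
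$$
\mathbb E\Big[S\int_T^Sg(S,v)\,dv\Big]=\mathbb E\big[g(S,T)\,\nabla\rho(W_1)\cdot\nabla S_\beta(W_1)\big].
$$
Both gradients have length at most $\sigma$, so (4) follows.

Put $r(s)=s-y/(2s)$. The event $2S(S-T)\ge y$ requires $S>0$ and is then equivalent to $T\le r(S)$. It is therefore enough to consider Borel sets $A\subset\{s>0:r(s)\ge0\}$. Choose
$$
g(s,v)=I_A(s)\,e^{-s(v-r(s))/\sigma^2}\,I\{r(s)<v<s\}.
$$
After division by $\sigma^2$, inequality (4) implies
$$
\mathbb E\Big[I_A(S)\big(e^{-S(T-r(S))^+/\sigma^2}-e^{-y/(2\sigma^2)}\big)\Big]\le\mathbb E\Big[I_A(S)\,e^{-S(T-r(S))/\sigma^2}I\{T>r(S)\}\Big].
$$
This rearranges to $P(S\in A,\,T\le r(S))\le e^{-y/(2\sigma^2)}P(S\in A)$, as required. ∎

**Theorem 2.** *Under assumptions 1–3, the limit $D$ of $\varepsilon^2D_\varepsilon$ satisfies*
$$
\mathbb ED\le2\sigma^2\qquad\text{and}\qquad P(D>y)\le2e^{-y/(8\sigma^2)}\quad\text{for all }y>0.
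$$

*Proof.* Lemma 1 and Theorem 1 give $\mathbb ED=\mathbb E(S^2-T^2)\le2\sigma^2$.

For the tail, note that $N$ is lower semicontinuous under locally uniform convergence of $Y$. By Fatou's lemma, so is $\int_0^NI\{Y_t<1\}\,dt$. Lemma 2 therefore lets us assume again that $Z$ and $W$ are standard in $\mathbb R^j$, with $\rho$ smooth away from the origin and $|\nabla\rho|\le\sigma$.

Let $h$ be smooth with $h(1)=0$, where $0\le h'\le1$ and $h'$ has compact support in $(0,1)$. Put $g=h\circ\rho$. Homogeneity gives $x\cdot\nabla g(x)=\rho(x)h'(\rho(x))$. The process
$$
F_t=t\,h(Y_t)=t\,g(Z_t/t)=u^{-1}g(W_u),\qquad u=1/t,
$$
can be expanded by Itô's formula in either $t$ or $u$. For $0<c\le b$, the two expansions are
$$
F_b-F_c=\int_c^b\{h(Y_t)-Y_th'(Y_t)\}\,dt+\int_c^b\nabla g(Z_t/t)\cdot dZ_t+J,
$$
$$
F_c-F_b=-\int_c^bh(Y_t)\,dt+\int_{1/b}^{1/c}u^{-1}\nabla g(W_u)\cdot dW_u+J.
$$
They contain the same term $J=\int_c^b(\Delta g)(Z_t/t)\,dt/(2t)$.

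Subtract the second from the first, and let $h'$ increase to the indicator of $(0,1)$. The stochastic integrals converge in probability, locally uniformly in $b$. With $a(x)=\nabla\rho(x)\,I\{0<\rho(x)<1\}$, we obtain almost surely, for all $b\ge c$ simultaneously,
$$
\begin{aligned}
&\int_c^ba(Z_t/t)\cdot dZ_t-\int_{1/b}^{1/c}u^{-1}a(W_u)\cdot dW_u\\
&\qquad=\int_c^b(2-Y_t)I\{Y_t<1\}\,dt-2b(1-Y_b)^++2c(1-Y_c)^+.
\end{aligned}\tag{6}
$$

Define
$$
M_t=\int_c^ta(Z_s/s)\cdot dZ_s,\qquad M'_u=-\int_0^uI\{v>\tau\}\,v^{-1}a(W_v)\cdot dW_v.
$$
These are continuous local martingales starting at zero, for the filtrations of $Z$ and $W$ respectively. Let $D_c=\int_c^{N\vee c}I\{Y_t<1\}\,dt$. On $\{N>c\}$ we may put $b=N=1/\tau$ in (6). Since $Y_N=1$, we get
$$
M_N+M'_{1/c}\ge D_c,\qquad\text{while}\qquad\langle M\rangle_N=\langle M'\rangle_{1/c}\le\sigma^2D_c.
$$

If $D_c>y$, one of $M_N$ and $M'_{1/c}$ is at least $D_c/2$. That martingale therefore at some time reaches $y/4+\langle\cdot\rangle/(4\sigma^2)$. For $M$, this means that the nonnegative supermartingale
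$$
\exp\{M/(2\sigma^2)-\langle M\rangle/(8\sigma^4)\}
$$
reaches $e^{y/(8\sigma^2)}$, which has probability at most $e^{-y/(8\sigma^2)}$. The same holds for $M'$. Hence $P(D_c>y)\le2e^{-y/(8\sigma^2)}$, and we let $c\to0$. ∎

We turn to the proportion of premature hits, and take $\rho=\|\cdot\|$. Three classical results will be needed. Let $V$ be a nonzero centred Gaussian vector in a separable Banach space, and let $G$ be standard normal, with density $\varphi$ and distribution function $\Phi$.

- *Anderson (1955).* For all $x$ and $r$, $P(\|V+x\|\le r)\le P(\|V\|\le r)$.
- *Ehrhard (1983).* The function $r\mapsto\Phi^{-1}(P(\|V\|\le r))$ is concave on $(0,\infty)$. As it is finite and unbounded above, the distribution function of $\|V\|$ is continuous and strictly increasing there.
- *Latała and Oleszkiewicz (1999).* If $P(\|V\|\le r)=P(|G|\le a)$, then $P(\|V\|\le tr)\ge P(|G|\le ta)$ for $t\ge1$, and the reverse inequality holds for $0<t\le1$. This is the S-inequality.

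**Lemma 3.** *Let $\zeta$ be exponential with rate $q>0$ and independent of $W$, and put $L=P(\|W_\zeta\|>1)$. For every $x\in\mathbb B$ with $\|x\|=1$,*
$$
P(\|x+W_\zeta\|>1)\ge\tfrac12(1+L^2).
$$
*Equality holds if and only if $\dim\mathbb B=1$.*

*Proof.* A standard real Brownian motion $B$, independent of $\zeta$, has $P(|B_\zeta|>c)=e^{-c\sqrt{2q}}$. Choose $c$ so that this equals $L$, and set
$$
\begin{aligned}
p(s)&=P(\|W_s\|\le1),&v(s)&=P(\|x+W_s\|\le1),\\
p_0(s)&=P(|B_s|\le c),&v_0(s)&=P(0\le B_s\le2c).
\end{aligned}
$$
Then $\mathbb Ep(\zeta)=\mathbb Ep_0(\zeta)$ and $\mathbb Ev_0(\zeta)=(1-L^2)/2$. We claim that
$$
v(s)-v_0(s)\le e^{-3c^2/(2s)}\{p(s)-p_0(s)\}.\tag{7}
$$

Choose $\xi\in\mathbb B^*$ of norm one with $\xi(x)=-1$. By the support condition, $\xi(W_s)$ has positive variance. Let $G$ be its standardization, and write $W_s=Gk+W'$ with $k=\mathbb E[GW_s]$. Then $W'$ is independent of $G$, $\xi(W')=0$ and $\xi(k)>0$. Consequently $w(y)=P(\|x+yk+W'\|\le1)$ vanishes for $y<0$. With $a=c/\sqrt s$, Anderson's inequality gives
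$$
v(s)=\int_0^\infty w(y)\varphi(y)\,dy,\qquad p(s)\ge P(\|x+ak+W_s\|\le1)=\int_0^\infty w(y)\varphi(y-a)\,dy.
$$
The function $\varphi(y)-e^{-3a^2/2}\varphi(y-a)=\varphi(y)(1-e^{a(y-2a)})$ is positive exactly when $y<2a$. Since $0\le w\le1$,
$$
v(s)-e^{-3a^2/2}p(s)\le\int_0^{2a}\{\varphi(y)-e^{-3a^2/2}\varphi(y-a)\}\,dy=v_0(s)-e^{-3a^2/2}p_0(s),
$$
which is (7).

The continuous function $p-p_0$ has mean zero under the law of $\zeta$, so it vanishes at some $s_0>0$. By the S-inequality, it is nonnegative before $s_0$ and nonpositive after. Therefore
$$
\mathbb E(v-v_0)(\zeta)\le\mathbb E\Big[\big(e^{-3c^2/(2\zeta)}-e^{-3c^2/(2s_0)}\big)(p-p_0)(\zeta)\Big]\le0.
$$
This proves the inequality.

Equality forces $p\equiv p_0$, so that $\|W_1\|$ is distributed as $|G|/c$. Now $r^{-2}\log P(\|W_1\|>r)\to-1/(2\sigma^2)$, and the supremum defining $\sigma^2$ is attained at some $\xi_0$ (Ledoux and Talagrand, 1991, Section 3.1). Hence $c=1/\sigma$, and the ordered variables $\|W_1\|\ge|\xi_0(W_1)|$ have the same law. They are thus equal almost surely. By the support condition $\|\cdot\|=|\xi_0(\cdot)|$ on $\mathbb B$, so $\dim\mathbb B=1$. Conversely, in dimension one $v\equiv v_0$. ∎

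**Theorem 3.** *Under assumptions 1–3 with $\rho=\|\cdot\|$, and reading $0/0$ as 1,*
$$
\lim_{\varepsilon\to0^+}\mathbb E\frac{Q_\varepsilon}{N_\varepsilon}=\mathbb E\frac QN\ge\frac\pi2-1=0.5707\ldots
$$
*Equality holds if and only if $\dim\mathbb B=1$.*

*Proof.* The limit follows from Lemma 1, since $N>0$ almost surely and the ratios lie in $[0,1]$.

Write $L(q)$ and $V_q(x)=P(\|x+W_\zeta\|>1)$ for the quantities in Lemma 3, and let $H(q)=\mathbb Ee^{-q\tau}$. The strong Markov property and Lemma 3 give
$$
L(q)=\mathbb E\big[e^{-q\tau}V_q(W_\tau)\big]\ge\tfrac12H(q)\{1+L(q)^2\}.
$$
Define $z(q)\in(0,1)$ by $H=2z/(1+z^2)$. The display says that $H\le2L/(1+L^2)$, so $L(q)\ge z(q)$.

The substitution $t=1/(\tau+s)$ gives
$$
\frac QN=\int_0^\infty\frac{\tau}{(\tau+s)^2}\,I\{\|W_{\tau+s}\|>1\}\,ds.
$$
Insert $(\tau+s)^{-2}=\int_0^\infty qe^{-q(\tau+s)}\,dq$, and use the strong Markov property and Lemma 3 once more:
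$$
\mathbb E\frac QN=\int_0^\infty\mathbb E\big[\tau e^{-q\tau}V_q(W_\tau)\big]\,dq\ge\int_0^\infty\frac{1+z(q)^2}2\,\{-H'(q)\}\,dq.
$$
As $H$ decreases from 1 to 0, the last integral equals
$$
\int_0^1\frac{1+z^2}2\;d\Big(\frac{2z}{1+z^2}\Big)=\int_0^1\frac{1-z^2}{1+z^2}\,dz=\frac\pi2-1.
$$
In dimension one every step is an equality. Otherwise Lemma 3 is strict for all $q$ and $x$. ∎

We add three comments on these results.

**Remark 1.** By assumption 3, $m(\sup_{n\ge m}e_n^2-e_m^2)$ converges in distribution to $S^2-T^2$. Theorem 1 thus says that, asymptotically, the worst future squared error exceeds the present one by no more than $\sigma^2\chi^2_2/m$ in the stochastic order.

**Remark 2.** The limit $\varepsilon\to0^+$ is taken for a fixed estimator sequence. The bound $\mathbb ED\le2\sigma^2$ concerns the limit variable, and passing to $\varepsilon^2\mathbb ED_\varepsilon$ requires uniform integrability, as studied in Section 6 of Hjort and Fenstad (1992). The tail bound transfers without it: $\limsup P(\varepsilon^2D_\varepsilon>y)\le2e^{-y/(8\sigma^2)}$.

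**Remark 3.** We do not claim that the factor 2 in front of the exponential in Theorem 2 is optimal. We also do not know whether dimension one minimizes $Q/N$ in the stochastic order as well as in mean.

## 3. Sequential confidence sets

Throughout this section $\rho=\|\cdot\|$. For small $\varepsilon$, the ball of radius $\varepsilon$ about $\hat\theta_m$ covers $\theta$ with probability close to $1-\alpha$ when $m=\kappa_\alpha/\varepsilon^2$. Coverage for all $n\ge m$ simultaneously requires $m=\lambda_\alpha/\varepsilon^2$. Such fixed-width sets differ from confidence sequences with shrinking radii, for which see Chugg, Wang and Ramdas (2023).

Grønneberg and Hjort (2011) identify the calculation of $\lambda_\alpha$ as the main obstacle to using these sets. We show that the ordinary quantile $\kappa_\alpha$ determines it to within $2\sigma^2$.

### 3.1. A reduction to the fixed-sample quantile

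**Theorem 4.** *Under assumptions 1–3, for $0<\alpha\le1/2$,*
$$
\kappa_\alpha\le\lambda_\alpha\le\kappa_\alpha+2\sigma^2.
$$
*Consequently, with $m=\lceil(\kappa_\alpha+2\sigma^2)/\varepsilon^2\rceil$,*
$$
\lim_{\varepsilon\to0^+}P(e_n\le\varepsilon\text{ for all }n\ge m)\ge1-\alpha.
$$

*Proof.* The lower bound holds since $T\le S$. Let $F$ be the distribution function of $S^2$, and let $\eta$ be standard exponential and independent of $S$. By Theorem 1,
$$
P(T^2\le y)\le\mathbb E\min\{1,e^{-(S^2-y)/(2\sigma^2)}\}=\mathbb EF(y+2\sigma^2\eta).\tag{8}
$$

The variable $S$ is the norm of a Gaussian vector in $C([0,1],\mathbb B)$. Ehrhard's inequality and the concavity of the square root show that $\Phi^{-1}\circ F$ is concave and increasing on $(0,\infty)$. Put $z=\Phi^{-1}(1-\alpha)\ge0$. A supporting line at $\lambda_\alpha$ gives a $b\ge0$ such that
$$
F(y)\le\Phi\Big(z+b\,\frac{y-\lambda_\alpha}{2\sigma^2}\Big)\qquad\text{for all real }y.
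$$
Taking $y=\lambda_\alpha-2\sigma^2$ in (8), we find
$$
P(T^2\le\lambda_\alpha-2\sigma^2)\le\mathbb E\,\Phi(z+b(\eta-1)).
$$

It remains to bound the right side by $\Phi(z)$. Since $\varphi(z-bt)\ge\varphi(z+bt)$ for $t\ge0$,
$$
\begin{aligned}
\mathbb E\,\Phi(z+b(\eta-1))-\Phi(z)
&=b\int_0^\infty\{\varphi(z+bt)P(\eta>1+t)-\varphi(z-bt)P(\eta<1-t)\}\,dt\\
&\le b\int_0^\infty\varphi(z+bt)\,\delta(t)\,dt,
\end{aligned}
$$
where $\delta(t)=P(\eta>1+t)-P(\eta<1-t)$. This function equals $2e^{-1}\cosh t-1$ on $[0,1]$ and is positive on $[1,\infty)$. It therefore changes sign once, from negative to positive, and its integral is $\mathbb E(\eta-1)=0$. As $\varphi(z+bt)$ is nonincreasing in $t$, the last integral in the display is at most zero.

Thus $P(T^2\le\lambda_\alpha-2\sigma^2)\le1-\alpha$. The distribution function of $T^2$ is strictly increasing, so $\lambda_\alpha-2\sigma^2\le\kappa_\alpha$. Finally, Lemma 1 shows that the coverage probability tends to $F(\kappa_\alpha+2\sigma^2)\ge1-\alpha$. ∎

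**Remark 4.** For the average of iid Gaussian vectors, $(e_n)$ has the law of $(\|Z_n\|/n)$, so the coverage is at least $1-\alpha$ for every $\varepsilon>0$. In low dimensions the bound $\lambda_\alpha\le\kappa_{\alpha/2}$ from (1) can be the better one, and the smaller of the two should be used.

### 3.2. Mahalanobis distance and sharpness

For a regular $d$-dimensional estimator with errors measured in Mahalanobis distance, $W$ is a standard Brownian motion in Euclidean $\mathbb R^d$. Here $\sigma=1$ and $T^2\sim\chi^2_d$.

**Proposition 1.** *In this setting, the following hold as $d\to\infty$.*

1. *$\mathbb ED\to2$, and $D\to4UG^2$ in distribution, where $U$ is uniform on $(0,1)$ and independent of the standard normal variable $G$.*
2. *$S^2-T^2\to\chi^2_2$ in distribution.*
3. *$\lambda_\alpha-\kappa_\alpha\to2$ for each $\alpha\in(0,1/2]$.*

Since $\log P(4UG^2>y)\sim-y/8$, the constant 8 in Theorem 2 cannot be lowered, whatever the factor in front. Nor can $2\sigma^2$ be replaced by a smaller multiple of $\sigma^2$ in Theorems 1, 2 or 4.

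*Proof.* Theorem 1 gives $S^2/d\to1$ in probability, so $d\tau\to1$ in probability. Use the strong Markov property at $\tau$, rotate $W_\tau$ to the first coordinate vector, and substitute $s=z/d^2$. This shows that $D=\int_0^\infty I\{|W_{\tau+s}|<1\}(\tau+s)^{-2}\,ds$ has the law of
$$
D_d=\int_0^\infty I\Big\{B^1_z+\frac1{2d}\sum_{i\le d}(B^i_z)^2<0\Big\}\,(d\tau+z/d)^{-2}\,dz,
$$
where the $B^i$ are independent standard Brownian motions, independent of $\tau$.

Realize these variables on one space so that $d\tau\to1$ almost surely. The strong law of large numbers and Fatou's lemma give
$$
\liminf D_d\ge D_\infty:=\int_0^\infty I\{B^1_z+z/2<0\}\,dz.
$$
By time inversion, the last zero of $B^1_z+z/2$ is distributed as $4G^2$. Given that time, the preceding path is a Brownian bridge, and by Lévy's uniform law it is negative for a uniformly distributed fraction of its length. So $D_\infty$ is distributed as $4UG^2$ and has mean 2. Since $\mathbb ED_d\le2$, dominated convergence gives
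$$
\mathbb E|D_d-D_\infty|\le2\,\mathbb E(D_\infty-D_d)^+\to0.
$$
This proves the first claim.

The survival function of $S^2-T^2$ is bounded by $e^{-y/2}$, and its integral $\mathbb ED$ tends to 2. This proves the second claim.

For the third, condition on $T^2=r_d^2$, where $r_d^2/d\to1$, and rotate $W_1$ onto the first axis. With $\beta$ the bridge of $W$,
$$
|W_{1-v/d}|^2-r_d^2=\{(1-v/d)^2-1\}r_d^2+2(1-v/d)\,r_d\,\beta^1_{1-v/d}+|\beta_{1-v/d}|^2.
$$
This converges in finite-dimensional distributions to $-2v+2B_v+v$, for a standard Brownian motion $B$. The supremum of $2B_v-v$ is exponential with mean 2, so
$$
\liminf P(S^2-T^2>z\mid T^2=r_d^2)\ge e^{-z/2}.\tag{9}
$$

Fix $0<c<2$, put $y_d=\kappa_\alpha+c$, and let $f_d$ be the $\chi^2_d$ density. Then
$$
P(S^2>y_d)-\alpha=\int_0^{y_d}P(S^2-T^2>z\mid T^2=y_d-z)\,f_d(y_d-z)\,dz-\int_0^cf_d(y_d-z)\,dz.
$$
As $y_d/d\to1$, the ratio $f_d(y_d-z)/f_d(y_d)$ tends to 1 locally uniformly in $z$. By (9) and Fatou's lemma, the right side divided by $f_d(y_d)$ has lower limit at least $2-c>0$. Hence $\lambda_\alpha>\kappa_\alpha+c$ for all large $d$. Theorem 4 gives the matching upper bound. ∎

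## 4. Further applications

### 4.1. The multivariate case

For Euclidean loss and asymptotic covariance matrix $\Sigma$, Hjort and Fenstad (1992, Section 2) observe that $\mathbb EN$ has no simple expression. Here $\mathbb EQ=\operatorname{tr}\Sigma$, and $\sigma^2$ is the largest eigenvalue $\|\Sigma\|_{\rm op}$. Theorem 2 gives
$$
\operatorname{tr}\Sigma\le\mathbb EN\le\operatorname{tr}\Sigma+2\|\Sigma\|_{\rm op}.
$$

### 4.2. Stochastic programs with several solutions

Theorems 1 and 2 use neither convexity nor symmetry of $\rho$, so they also cover nonlinear differentials. Let $\{f_x:x\in K\}$ be a bounded Donsker class, with $K$ a compact metric space and $x\mapsto f_x$ pointwise continuous. Estimate $\min_xPf_x$ by $\min_xP_nf_x$.

If $K^*$ is the set of minimizers, the minimum has directional Hadamard derivative $z\mapsto\min_{K^*}z$ (Shapiro, 1991). By Lemma 1 and Remark 2 of Grønneberg and Hjort (2011), assumption 3 holds with $\rho(z)=|\min_{K^*}z|$. The limit of the estimator is in general not Gaussian. Theorem 2 nevertheless applies with
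$$
\sigma^2=\max_{x\in K^*}\operatorname{Var}f_x(X_1),
$$
provided this is positive, regardless of the number of solutions.

### 4.3. Measures of asymptotic relative efficiency

Grønneberg and Hjort (2011) compare two estimators through the ratio $M_1/M_2$ of the medians of their limiting last error times. Let $\mu_i$ be the median of $T^2$ for estimator $i$, so that $\mu_1/\mu_2$ is the corresponding fixed-sample measure. Theorem 4 with $\alpha=1/2$ gives
$$
\Big(1+\frac{2\sigma_2^2}{\mu_2}\Big)^{-1}\le\frac{M_1/M_2}{\mu_1/\mu_2}\le1+\frac{2\sigma_1^2}{\mu_1}.
$$
The two measures thus agree up to a relative error inversely proportional to the effective dimensions $\mu_i/\sigma_i^2$.
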